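# Truthful Multi-Parameter Auctions with Randomly Ordered Supply: a Tight Bound for Unit-Demand Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study auctions in which $m$ items arrive online and must be allocated on arrival to $n$ unit-demand bidders, each with a private value for every item type. Truthful bidding must be a dominant strategy for every arrival sequence. Devanur, Sivan and Syrgkanis showed that no deterministic, individually rational mechanism of this kind has a finite worst-case approximation to social welfare, and they asked what is possible when arrivals are stochastic.

We settle the question, up to constant factors, for universally truthful mechanisms when the items arrive in random order and $m$ is known. The optimal approximation factor is $\Theta(\log\nu/\log\log\log\nu)$, where $\nu=\min\{n,m\}$. The best previous guarantee was $\nu$. The lower bound holds even if the items and the bidders are drawn i.i.d. from known distributions. In random order we also obtain $O(\log n)$ without knowing $m$, and show that truthfulness in expectation over the mechanism's coins cannot give a factor better than $\Omega(\log\nu/\log\log\nu)$.

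## 1 Introduction

This paper is about the following problem.

> Each of $n$ unit-demand bidders reports a value for every item type. An adversary chooses $m$ items, which arrive in uniformly random order. Each item is given to a bidder or discarded as soon as it arrives. The goal is to maximize expected social welfare. No bidder should gain from lying, even if she knows the other bids, the mechanism's coins, and exactly which items will arrive and in what order.

**Relevance of the model.** The bidders are advertisers and the items are ad opportunities. Random order is a standard model for such a supply [DH09], and it includes i.i.d. draws from an unknown distribution. We use the randomness only to evaluate welfare. Incentives must not rest on it, because advertisers may forecast traffic differently from the seller.

The neighboring problems are well understood.

- *No incentives.* The greedy algorithm is a 2-approximation in every order [FKMMP09].
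- *Online bidders and offline items.* In random order there is a truthful $e$-approximation [Rei19].
- *Shared beliefs.* If everyone agrees on the supply distribution and truthfulness is needed only on average over it, VCG applies [BBR15, DSS18].

For online supply with incentives that hold on every sequence, Devanur, Sivan and Syrgkanis [DSS18] proved a deterministic impossibility with just two bidders and two items. They observed that randomization trivially gives a factor $\nu=\min\{n,m\}$. They proposed stochastic arrival as a practical way forward, and asked whether it allows better approximations.

### 1.1 Our Contribution

A truthful mechanism must let a bidder *upgrade*. When she is offered something better than what she holds, she takes it, and her earlier item is wasted. Two examples show that random order does not by itself control this waste.

**Example 1: A queue.** Offer each item to the bidders in a fixed order, at a fixed low price, until one of them upgrades. Suppose $n=m$ and all bidders have the same distinct values in $(1,2)$. The process is then patience sorting, which serves only $O(\sqrt m)$ bidders in expectation [AD99]. The items that reach a given bidder are far from randomly ordered, because the bidders ahead of her release better and better items over time.

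**Example 2: A lottery.** Offer each item only to one random bidder. Now every bidder sees a random order. But a bidder who wants one particular item is offered it with probability $1/n$.

> **Main Question.** How well can a mechanism that is truthful on every arrival sequence approximate social welfare, when the items arrive in random order?

For universally truthful mechanisms that know $m$, the answer is $\Theta(\log\nu/\log\log\log\nu)$. To our knowledge this is the first guarantee better than $\nu$ for general unit-demand values under this notion of truthfulness. Our mechanism needs no prior. The matching lower bound shows that knowing i.i.d. distributions for the items and the bidders would not help.

**Technical takeaways.** The main tool is a rule for sharing items among bidders who upgrade. An item type is permanently removed from a bidder's current menu once the bidders ahead of her have wanted it for more than half of the time since that menu opened. The rule ignores her own report. It rarely removes an item that the others were unlikely to take, and it limits her to logarithmically many upgrades among the items that matter. This already gives $O(\log n)$. To reach the optimal factor, each bidder climbs through the price levels in short trials of random length. The lower bound uses bidders with shifted exponential values, whose expected utility is exactly proportional to their expected number of upgrades.

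### 1.2 Related Work

**Closely related work.**

1. Devanur, Sivan and Syrgkanis [DSS18] introduced the setting. Our Lemma 6 extends their two-item characterization to any number of items. They also conjectured that $\nu$ is the optimal randomized factor for *adversarial* arrivals. We do not address that conjecture.
2. Babaioff, Blumrosen and Roth [BBR15] sell an unknown number of identical items with immediate payments. They prove an upper bound of $O(\log n)$ and a lower bound of $\Omega(\log\log n)$.
3. Feldman, Fusco, Leonardi, Mauras and Reiffenhäuser [FFLMR23] consider bidders with a single private value for a private set of items. For adversarial order they prove bounds of $O(\log\nu)$ and $\Omega(\log\nu/\log\log\nu)$, and they point out the role of nondecreasing prices. Their bidders are indifferent among the items they want, so upgrades never arise.

**Other related work.** Deng, Panigrahi and Zhang [DPZ21] treat richer valuations, with truthfulness for myopic bidders only. Setting prices from a random sample of bidders and a random scale is a standard device, which we take from [DNS06]. Our hard instances use the familiar equal-revenue arrangement of value classes, as do [BBR15, FFLMR23]. The covering argument in Lemma 8 is the usual proof of the one-sided Hardy–Littlewood maximal inequality.

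## 2 Model and Main Result

There is a finite set of item types. Bidder $i$ has a value $v_i(j)\ge0$ for each type $j$, and values a bundle $B$ at $v_i(B)=\max_{j\in B}v_i(j)$, with $v_i(\emptyset)=0$. Utilities are quasi-linear. All reports are made at the start. A mechanism allocates or discards each item irrevocably on arrival, and may compute payments at the end.

A deterministic mechanism is *truthful* if, for every finite arrival sequence and all reports of the others, each bidder maximizes her utility by reporting her values. It is *individually rational* (IR) if truthful bidders never have negative utility. A *universally truthful* mechanism is a distribution over deterministic truthful mechanisms.

In the *random-order model*, an adversary fixes the valuations and a multiset $S$ of $m$ items, and $S$ arrives in uniformly random order. Let $\mathrm{OPT}$ be the value of a maximum-weight matching between the bidders and $S$, and let $\mathrm{ALG}$ be the mechanism's welfare. The mechanism has *approximation factor* $R$ if $\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/R$ on every instance.

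A mechanism that is told $m$ must still be truthful on shorter sequences. This does not affect the lower bounds, since a shorter sequence can be padded with a worthless type. The lower bounds use a sufficiently large set of types. Throughout, $\nu=\min\{n,m\}$ and $L=\ln\nu$, and asymptotic statements are for $\nu\to\infty$.

**Theorem 1 (Main Theorem).** *In the random-order model:*

*(a) There is a universally truthful IR mechanism that is told $m$ and has approximation factor $O(\log\nu/\log\log\log\nu)$.*

*(b) Every universally truthful mechanism, IR or not, has approximation factor $\Omega(\log\nu/\log\log\log\nu)$. This holds even for the ratio $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{ALG}]$ when $m$ is known, the items are i.i.d. from a known distribution, and the valuations are i.i.d. from a known prior.*

Three complementary results are proved in Appendix A.

**Theorem 2.** *For $n\ge2$ there is a universally truthful IR mechanism that is not told $m$ and has random-order approximation factor $O(\log n)$.*

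**Theorem 3.** *Suppose a mechanism is, on every arrival sequence, truthful in expectation over its coins. Then its random-order approximation factor is $\Omega(\log\nu/\log\log\nu)$. For a suitable known prior with i.i.d. bidders, the same bound holds if the expectation is also taken over the other bidders' valuations.*

**Corollary 4.** *If $n$ is sufficiently large, $m\ge n^2$ is known, and the items of $S$ have distinct types, then a deterministic truthful IR mechanism achieves the factor in Theorem 1(a).*

### 2.1 Intuition, Insights and Proof Map

Truthfulness forces each bidder to face nondecreasing prices and to take every upgrade (Section 3.1). Space the possible prices by a factor $A$, so that about $K=L/\ln A$ levels matter. There are two losses.

First, a bidder can spend a constant fraction of the time at only a few levels. A bidder who wants one item therefore meets it at the right price with probability about $1/K$.

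Second, that item may be taken by another bidder. If higher prices have priority, the other bidder's price is within a factor $A$ of the right one or above it. However, she may take $\rho$ useful items and keep only one. The resulting factor is about
$$K+A\rho .$$

Section 3.2 gives $\rho=O(L)$. Section 3.3 improves this by stopping a bidder's trial at a level with a small probability each time its length quadruples. A trial that has claimed an item then lasts only $O(L/\ln L)$ more such stages in expectation. An early stop costs little, because the bidder moves on to higher levels. Taking $A=\sqrt{\ln L}$ gives $K=O(L/\ln\ln L)$.

Section 3.4 shows that this is optimal. Once prices are below the value of a class of items by a factor $\mathrm{poly}(\ln L)$, upgrading bidders can exhaust the class while contributing almost no welfare. So each price is useful for only $O(\ln\ln L)$ of the $\Theta(L)$ classes.

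## 3 Proof of Main Result

### 3.1 Truthfulness and Ascending Prices

All our mechanisms use the following *upgrade rule*. Bidder $i$ has a current surplus $U_i$, initially $0$. When offered an item $j$ at price $p$, she receives it exactly if $v_i(j)-p>U_i$, and in that case $U_i$ becomes $v_i(j)-p$. She pays the price of the last item she receives, or nothing if she receives none.

**Lemma 5.** *Suppose that the items offered to a bidder and their prices do not depend on her report, and that the prices are nonnegative and nondecreasing in time. Then the upgrade rule is truthful and IR for her. Her final value is at least the price of any item she receives, and at least $v_i(j)-p$ for every offer $(j,p)$.*

*Proof.* For a truthful bidder, $U_i$ is the maximum of $0$ and the surpluses of all offers so far. Each item she receives has a larger surplus and no smaller price than the previous one. So the last one is the most valuable, and her utility is $U_i$. Under any other report she receives some of the same offered items and pays at least the price of each. Her utility is then at most the same maximum. ∎

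The converse is what we need for the lower bound.

**Lemma 6.** *Fix a deterministic truthful mechanism, a bidder, the other reports, and an arrival sequence of distinct types, named $1,\dots,m$. There are prices $q_1,\dots,q_m\in[0,\infty]$ such that, for every valuation $v$:*

1. *she receives item $t$ whenever $v(t)-q_t>\max\{0,\max_{s<t}(v(s)-q_s)\}$;*
2. *if she receives anything, her best item $t$ satisfies $v(t)\ge q_t$;*
3. *the finite prices are nondecreasing in $t$.*

*Proof.* Stop the sequence after $t$ items. By truthfulness the zero valuation makes the smallest payment. Subtract that payment from all payments. For $s\le t$, let $q_s^t$ be the infimum of the payments of the reports that receive $s$. Her truthful utility is
$$\max\{0,\max_{s\le t}(v(s)-q^t_s)\}.$$
It is at least this much because she can deviate. It is at most this much because she pays at least $q_s^t$ if her best item is $s$.

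Consider a valuation that is $\theta>0$ on $s$ and zero elsewhere. It receives $s$ if $\theta>q_s^t$, and does not if $\theta<q_s^t$. The allocation of $s$ cannot depend on later arrivals. Hence $q_s^t$ does not depend on $t$, and we call it $q_s$.

For part 1, stop at $t$ and note that her utility cannot be attained without item $t$. Part 2 holds because her utility is nonnegative.

For part 3, let $s<t$ have finite prices. Take $v(s)=q_s+1$, $v(t)=q_t+2$, and zero elsewhere. By part 1 she receives $s$, so she pays at least $q_s$. Her utility at time $t$ is $2$. Thus $2\le\max\{q_s+1,q_t+2\}-q_s$, which gives $q_t\ge q_s$. ∎

In our mechanisms each bidder is independently an *observer*, *idle* or *active*, with probability $1/3$ each. Only active bidders get offers. Let $v^*=v_{i^*}(j^*)$ be the largest value of any bidder for any item of $S$.

**Lemma 7.** *There is a universally truthful IR mechanism, not told $m$, whose expected welfare is at least $v^*/72$ in every arrival order.*

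*Proof.* Let $M_t$ be the largest value of an observer for one of the first $t$ items, or $0$ if there is no observer. A single fair coin decides whether the price at every time $t$ is $M_t$ or $M_t/2$. Each item is offered to the active bidders in index order until one receives it. Lemma 5 applies.

With probability at least $1/9$, bidder $i^*$ is active and the highest other bidder for $j^*$, if there is one, is an observer. Suppose so, and let $j^*$ arrive at time $t$.

If $M_t\le v^*/2$ and the price is $M_t$, no other bidder takes $j^*$, and $i^*$ ends with value at least $v^*/2$. If $M_t>v^*/2$ and the price is $M_t/2$, then either an earlier bidder takes $j^*$ at a price above $v^*/4$, or $i^*$ is offered it at a price of at most $v^*/2$. So with probability at least $1/18$ the welfare is at least $v^*/4$. ∎

Since $\mathrm{OPT}\le\nu v^*$, this handles bounded $\nu$.

### 3.2 Sharing Items Among Bidders Who Upgrade

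A *trial* has an owner $i$, an interval of times starting at some time $a$, and a price $p$. It also has a *bar*, which starts at a value between $p$ and $p+U_i$. The bar is raised to $v_i(j)$ whenever an item $j$ of higher value is offered to the trial. Trials of the same owner do not overlap, and all trials are ordered by priority.

At time $t$, before the $t$-th item is revealed, we classify every type $j$ for each running trial $\tau$, in order of priority.

- Type $j$ is *blocked* for $\tau$ if a trial of higher priority wants it at time $t$.
- It is *alive* for $\tau$ if, for every $u\in[a,t]$, it was blocked at no more than half of the times in $[a,u]$.
- It is *open* for $\tau$ if it is alive and not blocked.
- Trial $\tau$ *wants* $j$ if $j$ is open and $v_i(j)$ exceeds the bar.

The arriving item is *offered* to every trial for which it is open, at that trial's price. At most one trial wants it, and that trial *claims* it. The owner of the claiming trial receives the item if the upgrade rule says so. In all other cases the item is discarded.

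The bar never exceeds $p+U_i$, so any offer that would raise $U_i$ is claimed. Every bidder therefore follows the upgrade rule on the offers made to her trials. The rule only ever needs to be evaluated for the type that has just arrived, which can be done from the stored history of the bars.

For the analysis we treat copies of a type as distinct items. Let $J$ be the set of items in an optimal matching, so $|J|\le\nu$. Let $T$ be an integer with $m/32<T\le m/8$, and call $(T,4T]$ the *selling period*. At each time in this period, each item that has not yet arrived does so with conditional probability between $1/m$ and $2/m$.

Let $M$ be the largest value of an observer for one of the first $T$ items. Let $\mathcal E$ be the event that $i^*$ is an observer and $j^*$ is among the first $T$ items. Then $\Pr[\mathcal E]\ge1/96$, and $M=v^*$ on $\mathcal E$. **In Lemmas 8–10, 12 and 13, probabilities are conditioned on $\mathcal E$.**

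The first lemma says that removing types from a menu costs little.

**Lemma 8.** *Suppose a trial runs until time $4T$. Suppose its start is uniform on $T$ consecutive times in $(T,3T]$, independently of the arrival order and of the trials of higher priority. Let $j\ne j^*$ be an item, and let $\beta$ be the probability that a trial of higher priority claims $j$ in the selling period. Then $j$ is offered to the trial with probability at least $1/32-65\beta$.*

*Proof.* Let $B$ be the set of times in the selling period at which $j$ has not arrived earlier and is wanted by a trial of higher priority. At each such time, $j$ arrives and is claimed with conditional probability at least $1/m$. Hence $\mathbb E|B|\le m\beta$.

Call a time $a$ *bad* if more than half of some interval $[a,u]$ lies in $B$. Take the smallest bad time and its interval, then the smallest bad time after that interval, and so on. These intervals are disjoint and cover all bad times, so there are at most $2|B|$ bad times. The start is therefore bad with probability at most $2m\beta/T\le64\beta$.

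Item $j$ arrives in $(3T,4T]$ with probability at least $1/32$. It is then offered to the trial unless the start is bad or a trial of higher priority claims it. ∎

The second lemma bounds the waste. Put $d=\lceil m/\nu\rceil$ and $\ell_g=4^gd$. *Stage* $0$ of a trial consists of its first $\ell_0$ steps. Stage $g\ge1$ consists of steps $\ell_{g-1}+1,\dots,\ell_g$. The last stage may be cut short.

**Lemma 9.** *Fix all coins and the first $T$ arrivals, and consider a trial in the selling period. Let $X_g$ be the number of items of $J$ that it claims in stage $g$. Let $\pi_g$ be the probability that it claims some item in stages $0,\dots,g$. Then $\mathbb E X_g\le C\pi_g$ for an absolute constant $C$.*

*Proof.* Let $\mathcal F_g$ be the history at the beginning of stage $g$. Let $W_g$ be the set of items of $J$ that, at this point, have not arrived, have value above the bar, and were alive at all previous steps of the trial. Put $x_g=|W_g|\ell_g/m$. We use three facts.

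(i) We have $x_0\le2$. Also $W_{g+1}\subseteq W_g$, so $x_{g+1}\le4x_g$.

(ii) Each item of $W_{g+1}$ was open, and hence wanted, during at least $\ell_g/4$ steps of stage $g$. Indeed, that stage has at least $3\ell_g/4$ steps, and the item was blocked at most $\ell_g/2$ times.

(iii) Every item counted by $X_g$ lies in $W_g$. From any point in the stage, the expected number of further arrivals from $W_g$ within the stage is at most $2x_g$. Applying this at the beginning of the stage, and again at the first claim counted by $X_g$, gives
$$\mathbb E[X_g\mid\mathcal F_g]\le2x_g,\qquad \mathbb E[X_g\mid\mathcal F_g]\le(1+2x_g)\Pr[X_g\ge1\mid\mathcal F_g].$$

*Step 1: $x_g$ contracts.* Suppose stage $g+1$ exists. Condition on $\mathcal F_g$, and put $\lambda=\ell_g/(4m)\le1$. Sort $W_g$ by decreasing value. Fix an integer $b\ge1$ and suppose that $|W_{g+1}|\ge2b-1$.

Let $j$ be the last member of $W_{g+1}$ in the sorted order. Let $P$ be the longest prefix of $W_g$ that ends at or before $j$ and whose size is a multiple of $b$. Then $P$ contains at least $b$ members of $W_{g+1}$. No member of $P$ was offered during the stage, since that would have raised the bar to at least the value of $j$.

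Now fix a prefix $P$. Let $z_t$ be the conditional probability that the arrival at time $t$ is an open member of $P$. Since $e^z(1-z)\le1$, the process
$$\exp\Big(\sum z_t\Big)\cdot\mathbf 1[\text{no member of $P$ has been offered in this stage}]$$
is a supermartingale that starts at $1$. In the event described above, (ii) gives $\sum z_t\ge b\lambda$. Markov's inequality and a union bound over the at most $|W_g|/b$ prefixes give
$$\Pr\big[|W_{g+1}|\ge2b-1\,\big|\,\mathcal F_g\big]\le\frac{|W_g|}{b}e^{-b\lambda}.$$
With $b_0=\lceil3/\lambda\rceil\le4/\lambda$, it follows that
$$\mathbb E\big[|W_{g+1}|\,\big|\,\mathcal F_g\big]\le2b_0+2\sum_{b>b_0}\frac{|W_g|}{b}e^{-b\lambda}\le\frac8\lambda+\frac{2e^{-3}}{3}|W_g|\le\frac8\lambda+\frac{|W_g|}{8}.$$
Multiplying by $\ell_{g+1}/m=16\lambda$ gives
$$\mathbb E[x_{g+1}\mid\mathcal F_g]\le128+x_g/2. \tag{1}$$

*Step 2: a large $x_g$ makes a claim likely.* Let $g_0$ be the first stage with $x_{g_0}>2$. By (i), $g_0\ge1$ and $x_{g_0}\le8$. Then (1) gives $\mathbb E[x_g\mathbf 1[g_0\le g]]\le256\Pr[g_0\le g]$.

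Let $Q$ be the sum of the conditional probabilities of a claim, over the steps of stages $0,\dots,g$ up to and including the first claim. Then $\mathbb EQ=\pi_g$. If $g_0\le g$ and these stages contain no claim, then (ii) gives $Q\ge x_{g_0}/16>1/8$. Hence $\Pr[g_0\le g]\le\pi_g+8\pi_g$.

Finally, apply the second bound of (iii) when $g_0>g$ and the first bound otherwise. This gives $\mathbb EX_g\le5\pi_g+2\cdot256\cdot9\,\pi_g$. ∎

The third lemma reduces the approximation factor to a bound on claims. Let $A\ge2$ and let $K$ satisfy $A^K\ge8\nu$. Put $\theta_k=MA^{-k}$ for $k=1,\dots,K$. Suppose that every trial in the selling period has a *level* $k$ and a price of at most $\theta_k$. Priority goes to smaller $k$, and then to smaller owner index. Define
$$\Phi=\sum_{\text{trials }\tau\text{ in the selling period}}\theta_{\mathrm{level}(\tau)}\cdot\#\{\text{items of $J$ claimed by }\tau\}.$$

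**Lemma 10.** *Suppose that each bidder's prices are nondecreasing. Suppose also that for every $i\neq i^*$ and every $k$ there is an event of probability at least $\alpha$, determined by bidder $i$'s own coins, conditional on which:*

- *she has a level-$k$ trial that runs until $4T$, with a start uniform on $T$ consecutive times in $(T,3T]$; and*
- *the trials ahead of it are the same, and behave the same, as when she is idle.*

*Then $\mathrm{OPT}\le3v^*+O\big(\mathbb E[\mathrm{ALG}]/\alpha+A\,\mathbb E\Phi\big)$.*

*Proof.* Delete from the optimal matching the pairs that contain $i^*$ or $j^*$, and the pairs of value below $v^*/(4\nu)$. This loses at most $3v^*$.

Take a remaining pair $(i,j)$, with value $w_j$. Let $k$ be the smallest level with $\theta_k\le w_j/2$. This level exists, and $\theta_k\ge w_j/(2A)$. Let $\beta_j$ be the probability, given that $i$ is idle, that $j$ is claimed in the selling period by a trial ahead of position $(k,i)$.

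By Lemmas 5 and 8, the expected final value of $i$ is at least $\alpha\,(1/32-65\beta_j)\,w_j/2$. Summing over the pairs,
$$\sum_jw_j\le\frac{64}{\alpha}\,\mathbb E[\mathrm{ALG}]+2080\sum_j\beta_jw_j .$$
Bidder $i$ is idle with probability $1/3$, and every trial ahead of $(k,i)$ has level at most $k$. So item $j$ contributes at least $\beta_jw_j/(6A)$ to $\mathbb E\Phi$. ∎

### 3.3 The Optimal Mechanism

Assume that $\nu$ is larger than a suitable constant, and set
$$T=\lfloor m/8\rfloor,\quad A=\sqrt{\ln L},\quad K=\lceil\log_A(8\nu)\rceil,\quad H=\lceil\sqrt K\rceil,$$
$$\Delta=\lfloor T/K\rfloor,\quad G=\lfloor\log_4(\Delta/d)\rfloor .$$
Then $K=\Theta(L/\ln\ln L)$, $\ln H=\Theta(\ln L)$ and $G=\Theta(L)$.

**The ladder mechanism.** Discard the first $T$ items, and compute $M$ and the $\theta_k$. Each active bidder $i$ draws $s_i$ uniformly from the times in $(T,2T]$. She then passes through the levels in the order $K,K-1,\dots,1$. Her slot for level $k$ starts at time $s_i+(K-k)\Delta$. For each level she makes three independent draws.

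1. *Selection.* The level is selected with probability $1/H$. A selected level runs a trial from the start of its slot, unless it has been cancelled.
2. *Length.* Draw $\gamma\in\{0,\dots,G\}$ with $\Pr[\gamma\ge g]=H^{-g/G}$. If $\gamma<G$, the trial stops at the end of stage $\gamma$, within its slot. If $\gamma=G$, the trial is *long*: it runs until $4T$ and cancels all her later levels.
3. *Price.* Draw $r\in\{0,\dots,2H\}$ with $\Pr[r\ge x]=2^{-x}$. If this is her first selected level, the price is $\theta_k/2$. Otherwise it is $p(r)=\theta_k\big(1-r/(4H)\big)$.

The bar of each trial starts at its price. Priority goes to smaller $k$, and then to smaller $i$. Items arriving after time $4T$ are discarded.

**Lemma 11.** *The ladder mechanism is universally truthful and IR.*

*Proof.* Fix the coins and any arrival sequence. Level-$k$ prices lie in $[\theta_k/2,\theta_k]$ and $A\ge2$, so each bidder's prices are nondecreasing. They depend only on the observers' reports.

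The offers to bidder $i$'s level-$k$ trial are determined by what the trials ahead of it want while it runs. Her own trials of higher priority start only after it ends. Her earlier trials have lower priority. A trial's bar depends only on its price and its own offers, so no trial affects what a trial of higher priority wants. Hence these offers do not depend on her report, and Lemma 5 applies. ∎

Starting the bar at the price, and not at $p+U_i$, is what makes this proof work. Its cost is that a claimed item may be discarded. Lemma 13 will show that such claims are harmless.

**Lemma 12.** *For every bidder $i$ and level $k$, the expected number of items of $J$ claimed by her level-$k$ trial is at most $O(L/\ln L)$ times the probability that this trial claims some item.*

*Proof.* Fix the first $T$ arrivals and all coins except the length $\gamma$ of this trial. We may assume that the trial runs. Until it stops, it behaves exactly like its long version. Define $X_g$ and $\pi_g$ for the long version, and let $f$ be the first stage in which the long version claims an item.

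The long version has $G+O(\ln K)$ stages. The actual trial includes stage $g$ with probability $P_g=H^{-\min\{g,G\}/G}$. For every stage $g'$ we therefore have $\sum_{g\ge g'}P_g\le\rho P_{g'}$, where
$$\rho=\frac1{1-H^{-1/G}}+O(\ln K)=O(L/\ln L).$$
By Lemma 9, with $P_\infty=0$, the expected number of claimed items of $J$ is
$$\sum_gP_g\,\mathbb EX_g\le C\sum_gP_g\Pr[f\le g]=C\,\mathbb E\Big[\sum_{g\ge f}P_g\Big]\le C\rho\,\mathbb E[P_f].$$
The quantity $\mathbb E[P_f]$ is the probability that the actual trial claims an item. ∎

**Lemma 13.** *Let $V_i$ be the final value of bidder $i$. Then*
$$\sum_k\theta_k\Pr[\text{her level-$k$ trial claims some item}]\le32\,\mathbb EV_i .$$

*Proof.* Fix the roles and the first $T$ arrivals, with $i$ active. Fix a level $k$, and write $\theta=\theta_k$ and $\varepsilon=\theta/(4H)$.

Let $Y$ be the largest value of an item that the level-$k$ trial would be offered if it ran, or $0$ if there is none. By the proof of Lemma 11, $Y$ depends only on the order, the other bidders' coins, $s_i$, and this level's $\gamma$. A running trial claims an item exactly when $Y$ exceeds its price.

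Let $F$ be the event that $k$ is her first selected level. Let $N$ be the event that level $k$ runs but is not the first. These events depend only on her selection coins and her earlier lengths. So $Y$, $r$ and the pair of indicators of $F$ and $N$ are independent. Since $K\le H^2$,
$$\Pr[F]\ge\frac1H\Big(1-\frac1H\Big)^{H^2}\ge\frac{4^{-H}}{H},\qquad \Pr[N]\le\frac1H .$$

Let $R_k$ be the event that she receives an item in this trial. Let $U$ be her surplus at the start of the slot, which is independent of whether level $k$ is selected. A claim can occur in three ways.

- *The event $F$ holds and $Y>\theta/2$.* Here $U=0$, so she receives an item. This case has probability at most $\Pr[R_k]$.

- *The event $N$ holds, $r=2H$ and $Y>\theta/2$.* This has probability at most $H^{-1}4^{-H}\Pr[Y>\theta/2]$. That is at most the probability of the first case, and hence at most $\Pr[R_k]$.

- *The event $N$ holds, $r<2H$ and $Y>p(r)$.* For $x<2H$ we have $\Pr[r=x]\le2\Pr[r=x+1]$ and $p(x)=p(x+1)+\varepsilon$. So this case has probability at most $2\Pr[N,\ Y>p(r)+\varepsilon]$. In the latter event, either she receives an item, or level $k$ is selected and $U>\varepsilon$. The probability of this case is thus at most $2\Pr[R_k]+(2/H)\Pr[U>\varepsilon]$.

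By Lemma 5, $R_k$ implies $\theta_k\le2V_i$, and $U>\varepsilon$ implies $\theta_k\le4HV_i$. For any $y\ge0$, the $\theta_k$ that are at most $y$ sum to at most $2y$. The sum in the lemma is therefore at most $4\cdot4\,\mathbb EV_i+(2/H)\cdot8H\,\mathbb EV_i$. ∎

*Proof of Theorem 1(a).* Lemmas 12 and 13 give $\mathbb E[\Phi\mid\mathcal E]=O(L/\ln L)\cdot\mathbb E[\mathrm{ALG}\mid\mathcal E]$.

To apply Lemma 10, take the event that $i$ is active, that level $k$ is selected with $\gamma=G$, and that no earlier level is selected with $\gamma=G$. This event is independent of $s_i$, and its probability is at least
$$\tfrac13H^{-2}(1-H^{-2})^{K}\ge\frac1{12H^2}=\Omega(1/K).$$
On this event all her trials of higher priority are cancelled. So the trials ahead of her level-$k$ trial behave as if she were idle.

Since $\Pr[\mathcal E]\ge1/96$, we obtain, now without conditioning,
$$\mathrm{OPT}\le3v^*+O\Big(K+\frac{AL}{\ln L}\Big)\mathbb E[\mathrm{ALG}]=3v^*+O\Big(\frac{L}{\ln\ln L}\Big)\mathbb E[\mathrm{ALG}].$$
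Run the ladder mechanism or the mechanism of Lemma 7, with probability $1/2$ each. ∎

### 3.4 The Matching Lower Bound

We reuse the letter $K$. For large $\nu$, set
$$K=\lfloor L/4\rfloor,\qquad \Lambda=\lceil2\log_2L\rceil,\qquad w=\frac{L}{4(\Lambda+2)},\qquad m_0=\sqrt\nu .$$
For $k=1,\dots,K$, set
$$m_k=2^km_0,\qquad h_k=2^{-k},\qquad \mu_k=\frac{h_k}{L\Lambda}.$$
Note that $h_km_k=m_0$, $\sum_km_k\le2\nu^{0.7}$ and $L^2\le2^\Lambda\le2L^2$.

**Items.** There are $K$ classes of types and one worthless class, each containing $m^2\nu^2$ types. Each arrival independently belongs to class $k$ with probability $m_k/m$, and is otherwise worthless. Its type is uniform within its class.

**Bidders.** A kind of bidder has *population* $P$ if each bidder independently has that kind with probability $P/n$. For each class $k$ there are the following kinds, all with value zero outside class $k$.

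- A *seeker* (population $m_k$) values each class-$k$ type at $h_k$ with probability $1/m_k$, independently, and otherwise at $0$.
- For $c=0,\dots,\Lambda$, a *$c$-upgrader* (population $2^cm_k/L$) values each class-$k$ type $j$ at $\mu_k(\xi_j-cw)^+$. Her $\xi_j$ are independent exponential variables with mean $1$.

The upgraders of class $k$ have total population at most $4Lm_k$. All the populations together are less than $n$, and the remaining bidders value nothing.

Split the $m$ times into $K$ consecutive *blocks* whose lengths differ by at most one. Call a sequence *regular* if its types are distinct and, for every $k$, each block contains between $m_k/(2K)$ and $2m_k/K$ items of class $k$. By Chernoff and union bounds, the sequence is irregular with probability at most $\nu^{-2}$.

**Lemma 14.** $\mathbb E[\mathrm{OPT}]=\Omega(Km_0)$.

*Proof.* Fix a regular sequence and a class-$k$ item in it. Each bidder is independently a seeker who values this item and no other arriving item, with probability at least $\frac1n(1-1/m_k)^{2m_k}\ge\frac1{9n}$. So such a bidder exists with probability at least $1/10$. These bidders are distinct for distinct items, and class $k$ has at least $m_k/2$ items. ∎

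Now fix a deterministic truthful mechanism and a regular sequence. Let $q$ be the price vector of Lemma 6 for a uniformly random bidder, with the other valuations drawn from the prior. The expected total of any quantity over the bidders of one kind equals the population times its expectation for one valuation of that kind, drawn *independently of $q$*.

For a fixed class $k$, define
$$Z=\max_{j\text{ arriving in class }k}\ (\xi_j-q_j/\mu_k),\qquad y_c=\mathbb E(Z-cw)^+ .$$

**Lemma 15.** *For every class, $\sum_{c=0}^\Lambda2^cy_c\le2L$.*

*Proof.* Condition on $q$, and reveal a $c$-upgrader's variables $\xi_j$ in arrival order. Let $\zeta$ be the maximum of $cw$ and the values $\xi_j-q_j/\mu_k$ revealed so far. By Lemma 6(1), she receives every item that increases $\zeta$.

Item $j$ increases $\zeta$ exactly when $\xi_j>\zeta+q_j/\mu_k$, and this threshold is nonnegative. By memorylessness, each increase has conditional mean $1$. The total increase is $(Z-cw)^+$, so she receives at least $y_c$ class-$k$ items in expectation. At most $2m_k$ such items arrive. Therefore $\sum_c(2^cm_k/L)\,y_c\le2m_k$. ∎

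**Lemma 16.** *The upgraders contribute expected welfare $O(m_0)$.*

*Proof.* Fix a class $k$. By Lemma 6(2), a $c$-upgrader gets positive value only if $Z\ge cw$. For $c\ge1$ this has probability at most $y_{c-1}/w$. By Lemma 15, the expected number of class-$k$ upgraders with positive value is at most
$$\frac{m_k}{L}\Big(1+\frac{4L}{w}\Big)\le\frac{5m_k}{w}.$$

An upgrader's value is at most $2L\mu_k\mathbf 1[\text{her value is positive}]+\mu_k\sum_j(\xi_j-2L)^+$, where the sum is over arriving class-$k$ items. The second term has mean at most $2m_k\mu_k\nu^{-2}\le2\mu_k/\nu$. So class $k$ contributes at most
$$2L\mu_k\cdot\frac{5m_k}{w}+4Lm_k\cdot\frac{2\mu_k}{\nu}=\frac{10m_0}{\Lambda w}+\frac{8m_0}{\Lambda\nu}=O(m_0/L).$$
Sum over the $K\le L$ classes. ∎

**Lemma 17.** *The seekers contribute expected welfare $O(m_0\log\Lambda)$.*

*Proof.* By Lemma 6(2), the class-$k$ seekers contribute at most $h_k$ times the expected number of class-$k$ items with $q_j\le h_k$. Call such an item *cheap* if $q_j\le\mu_kw$, and *fair* otherwise.

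*Cheap items.* Let $\delta$ be the probability that class $k$ has at least $m_k/K$ cheap items. We have $m_k/K\ge\nu^{1/4}=e^{(\Lambda+2)w}$. So in that event, with probability at least $1/2$ some cheap item has $\xi_j>(\Lambda+2)w$, and then $Z>(\Lambda+1)w$. Hence $y_\Lambda\ge\delta w/2$.

Lemma 15 gives $y_\Lambda\le2/L$, so $\delta\le4/(Lw)\le1/K$. The expected number of cheap class-$k$ items is thus at most $3m_k/K$. Cheap items contribute at most $3m_0$ over all classes.

*Fair items.* The fair range of class $k$ is $(\mu_kw,h_k]$, and its endpoints have ratio $4\Lambda(\Lambda+2)$. So any price is in the fair range of at most $D=\lceil\log_2(4\Lambda(\Lambda+2))\rceil$ classes.

Let $b_k$ be the number of blocks that contain a fair class-$k$ item. Consider any of these blocks other than the first and the last. By Lemma 6(3), all finite prices in it lie in the fair range of class $k$. A block can play this role for at most $D$ classes, so $\sum_kb_k\le(D+2)K$. Fair items therefore contribute at most the expectation of
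$$\sum_kh_kb_k\cdot\frac{2m_k}{K}\le2(D+2)m_0 .\qquad ∎$$

*Proof of Theorem 1(b).* By Lemmas 16 and 17, the expected welfare on each regular sequence is $O(m_0\log\Lambda)$.

It remains to bound the irregular sequences. The expected sum of all bidders' values for one class-$k$ item is at most $h_k+4Lm_k\mu_k\le5m_0$. The number of arrivals outside the worthless class is binomial with mean at most $\nu$, so its second moment is at most $2\nu^2$. By Cauchy–Schwarz, irregular sequences contribute at most $5m_0\sqrt{2\nu^2\cdot\nu^{-2}}=O(m_0)$.

These bounds hold for every deterministic truthful mechanism, and hence for every mixture of them. With Lemma 14,
$$\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{ALG}]}=\Omega\Big(\frac{K}{\log\Lambda}\Big)=\Omega\Big(\frac{\log\nu}{\log\log\log\nu}\Big).$$
An i.i.d. sequence is a mixture of uniformly ordered multisets, so the bound also holds in the random-order model. ∎

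## 4 Conclusion and Open Questions

With random arrival order, online supply and multi-parameter unit-demand types are compatible with dominant-strategy truthfulness at a slightly sublogarithmic cost. For universally truthful mechanisms with known $m$, this cost is now determined up to a constant. Three questions remain.

**Unknown supply.** The ladder can be climbed only once, so it must know when to start. Is the factor $O(\log n)$ of Theorem 2 optimal when $m$ is unknown?

**Truthfulness in expectation.** Theorems 1(a) and 3 place the optimal factor between orders $\log\nu/\log\log\nu$ and $\log\nu/\log\log\log\nu$. Does either bound give the answer?

**Richer valuations.** Our proofs use unit demand throughout. What is the optimal factor for advertisers with larger capacities or with budgets?

## References

- [AD99] D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem. *Bulletin of the AMS*, 1999.
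- [BBR15] M. Babaioff, L. Blumrosen and A. Roth. Auctions with online supply. *Games and Economic Behavior*, 2015. arXiv:0905.3429.
- [DH09] N. R. Devanur and T. P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
- [DNS06] S. Dobzinski, N. Nisan and M. Schapira. Truthful randomized mechanisms for combinatorial auctions. *STOC*, 2006.
- [DPZ21] Y. Deng, D. Panigrahi and H. Zhang. Online combinatorial auctions. *SODA*, 2021.
- [DSS18] N. R. Devanur, B. Sivan and V. Syrgkanis. Truthful multi-parameter auctions with online supply: an impossible combination. *SODA*, 2018. arXiv:1511.03699.
- [FFLMR23] M. Feldman, F. Fusco, S. Leonardi, S. Mauras and R. Reiffenhäuser. Truthful matching with online items and offline agents. *ICALP*, 2023, and *Algorithmica*, 2024. arXiv:2211.02004.
- [FKMMP09] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál. Online ad assignment with free disposal. *WINE*, 2009.
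- [Rei19] R. Reiffenhäuser. An optimal truthful mechanism for the online weighted bipartite matching problem. *SODA*, 2019. arXiv:2103.03193.

## A Proofs of the Remaining Results

### A.1 Proof of Theorem 2

Let $A=2$ and $K=\lceil\log_2(8n)\rceil$. Each active bidder draws one level $k_i$ uniformly from $\{1,\dots,K\}$ and keeps it throughout. Priority goes to smaller $k_i$, and then to smaller $i$.

For each $T\in\{1,4,16,\dots\}$, let $M_T$ be the largest value of an observer for one of the first $T$ items. Each active bidder runs one trial from a fresh uniform start in $(T,2T]$ until time $4T$. Its price is $p=M_T2^{-k_i}$, and its bar starts at $p+U_i$.

A bidder's prices are nondecreasing. Her offers depend only on the observers and on the bidders ahead of her in the fixed priority order. So the mechanism is universally truthful and IR by Lemma 5.

For $m\ge8$, choose the $T$ with $m/32<T\le m/8$, and apply Section 3.2 to its selling period. The bar always equals $p+U_i$, so every claimed item is received. A trial that claims an item thus gives its owner a value of at least $\theta_{k_i}$. A trial has $O(\log n)$ stages, so Lemma 9 gives $\mathbb E[\Phi\mid\mathcal E]=O(\log n)\,\mathbb E[\mathrm{ALG}\mid\mathcal E]$.

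Lemma 10 applies with $\alpha=1/(3K)$, using the event that $i$ is active and $k_i=k$. Hence $\mathrm{OPT}\le3v^*+O(\log n)\,\mathbb E[\mathrm{ALG}]$. Mix equally with the mechanism of Lemma 7, which also covers $m<8$. ∎

### A.2 Proof of Theorem 3

It suffices to prove the second statement. There, truthfulness in expectation is required for every valuation a bidder may have. Set
$$R=\lceil L\rceil^2,\quad K=\Big\lfloor\frac{L}{4\ln R}\Big\rfloor,\quad m_0=\lceil\sqrt\nu\rceil,\quad m_k=m_0R^k,\quad h_k=R^{-k}.$$
The set $S$ has $m_k$ distinct items of class $k$, for $k=1,\dots,K$, and is padded with distinct worthless items. For each $k$ there are two kinds of bidders, each with population $m_k$.

- A *seeker* values one uniformly random class-$k$ item at $h_k$.
- A *crowd bidder* values every item of classes $1,\dots,k-1$ at $2h_k$.

All other values are zero. Each item of the $K$ classes has a seeker with probability at least $1-1/e$, so $\mathbb E[\mathrm{OPT}]=\Omega(Km_0)$.

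Classes $1,\dots,k-1$ contain at most $2m_k/R$ items. So the crowd bidders contribute at most $4Km_0/R\le m_0$ in total. For the same reason, a class-$k$ crowd bidder receives an item she values with average probability at most $2/R$.

Form $K$ blocks as in Section 3.4. With probability at least $1-1/K$, every block has at most $2m_k/K$ items of each class $k$. The seekers never contribute more than $Km_0$, so the other orders add at most $m_0$. Fix an order with this property.

Average over a uniformly random bidder, the other valuations and the coins. Let $B_t(v)$ be the random bundle that the report $v$ holds at time $t$. Let $u_t(v)$ be the truthful expected utility when the sequence stops at $t$, shifted so that $u_t(0)=0$. Truthfulness gives
$$u_t(v')-u_t(v)\ge\mathbb E\big[v'(B_t(v))-v(B_t(v))\big]. \tag{2}$$
Thus $u_t$ depends only on the values of the first $t$ items, is monotone in them, and satisfies $u_t(v)\le\mathbb E\,v(B_t(v))$.

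Suppose that $v^0$ and $v^1$ rank the items compatibly, and let $v^\lambda=(1-\lambda)v^0+\lambda v^1$. The value of every bundle is then affine in $\lambda$. So (2) gives a subgradient of $\lambda\mapsto u_t(v^\lambda)$ at each point, and
$$u_t(v^1)-u_t(v^0)=\int_0^1\mathbb E\big[v^1(B_t(v^\lambda))-v^0(B_t(v^\lambda))\big]\,d\lambda. \tag{3}$$

Let $x_j$ be the probability that a seeker for item $j$ receives it. A *chain* is a set of items whose classes strictly increase in arrival order. We claim that $\sum_jx_j\le3$ on every chain.

Let $v$ assign $2h_k$ to the chain's class-$k$ item, for each class $k$ in the chain, and zero to all other types. Let $y_j$ be the probability that $j$ is the first chain item received by the report $v$, so that $\sum_jy_j\le1$. Fix a chain item $j$ of class $k$ that arrives at time $t$. Put $a=\min\{v,2h_k\}$, and let $v^\circ$ be $v$ with the value of $j$ set to zero.

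Adding $j$ to a bundle $B$ changes neither $v^\circ(B)$ nor $v(B)-a(B)=(v(B)-2h_k)^+$. Apply (3) at times $t-1$ and $t$, first from $0$ to $v^\circ$ and then from $a$ to $v$. This gives
$$u_t(v^\circ)=u_{t-1}(v^\circ)=u_{t-1}(v),\qquad u_t(v)-u_t(a)=u_{t-1}(v)-u_{t-1}(a).$$
Together with (2), these identities give
$$2h_ky_j\ge u_t(v)-u_t(v^\circ)=u_t(a)-u_{t-1}(a).$$

By monotonicity, $u_t(a)$ is at least the utility of a bidder who values only $j$, at $2h_k$. Comparing that bidder with the seeker for $j$ in (2) shows that $u_t(a)\ge h_kx_j$. On the first $t-1$ items, $a$ is at most the class-$k$ crowd valuation, so $u_{t-1}(a)\le4h_k/R$. Hence $x_j\le2y_j+4/R$, and summing over the chain proves the claim.

Finally, fix a shift $s\in\{0,\dots,K-1\}$. For each $k$, pick the class-$k$ item with the largest $x_j$ in block $k+s$ modulo $K$, if there is one. These items form at most two chains, so their $x_j$ sum to at most $6$. Summing over all shifts, the seekers' expected welfare is
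$$\sum_kh_k\sum_{j\text{ in class }k}x_j\le\frac{2m_0}{K}\cdot6K=12m_0 .$$
Thus $\mathbb E[\mathrm{ALG}]=O(m_0)$, and the ratio is $\Omega(K)=\Omega(\log\nu/\log\log\nu)$. ∎

### A.3 Proof of Corollary 4

Modify the mechanism of Lemma 7 so that it offers nothing during the first $T=\lfloor m/8\rfloor$ steps. Its guarantee still holds whenever $j^*$ arrives later, which has probability at least $7/8$. Now neither branch of Theorem 1(a) needs its coins before time $T$, and both depend on the first $T$ items only as a set.

Fix an ordering of the types. The relative order of the first $T$ items is uniform among $T!$ possibilities. It is independent of their set and of the order of the remaining items.

The coins have $\exp\big(O(n\log m+n\log n\log\log n)\big)$ possible outcomes. For $m\ge n^2$ and large $n$, this is at most $T!/m$. So some fixed map from relative orders to coin outcomes reproduces the coin distribution within total variation distance $1/m$. Use this map in place of the coins, with a default outcome if a type repeats. The expected welfare falls by at most $\mathrm{OPT}/m$.

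On every arrival sequence the simulated coins do not depend on the reports. The resulting deterministic mechanism is therefore truthful and IR. ∎
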